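# Can Temperature Replace Head Dimension? The Largest Numerical Rank of Random Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The numerical rank of a randomly initialized attention matrix can be raised by widening the head or by tuning the softmax temperature. We ask how far the second can replace the first. For $n$ orthonormal tokens and Gaussian weights, the answer changes at head dimension $d=\alpha_c\log n$, where $\alpha_c=1.5918\ldots$. Above this point, at any fixed tolerance, no temperature improves on hardmax by more than a constant factor. Below it, the best temperature gains a power of $n$. We determine the exact exponent of the best rank for every ratio $d/\log n$ and every polynomially small tolerance. At fixed tolerance, this exponent approaches three times the hardmax exponent as the ratio tends to zero. We also show that, at fixed tolerance, rank proportional to $n$ requires $d=\Omega(\log^2 n)$ whatever the temperature.

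## 1 Introduction

The attention matrix controls how a Transformer mixes its tokens, and its rank is a common measure of the capacity of a head. The study *On the Efficiency of Transformers: The Effect of Attention Rank* (Anonymous) reports that this rank changes little in training, which makes its initial value important. For orthonormal inputs and Gaussian weights, that study bounds the expected hardmax rank by about $0.63n$. It argues informally that the rank saturates once the head dimension is of order $\log n$. It also finds experimentally that temperature matters far more than head dimension: every head it tested reaches full numerical rank at some temperature.

These observations suggest treating the temperature as a free resource, which raises three questions.

1. For a given head dimension, what is the largest numerical rank that any temperature produces?
2. When is it substantially larger than the hardmax rank?
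3. How narrow can a head be if its rank is to remain proportional to $n$?

We answer them in the model of that study.

1. **A critical head dimension.** For $d\ge(\alpha_c+\delta)\log n$, we find the best rank up to constants, and hardmax attains it. For $d\sim\alpha\log n$ with $\alpha<\alpha_c$, hardmax loses a power of $n$.
2. **The exact exponent.** For $d$ proportional to $\log n$, we compute the exponent of the best rank as a function of the head dimension and the tolerance.
3. **The saturation scale.** At fixed tolerance, the best rank is $o(n)$ exactly when $d=o(\log^2n)$. Thus no constant multiple of $\log n$ suffices for saturation.

Section 2 reviews earlier work. Section 3 treats heads above the threshold, Section 4 gives the exact exponents, and Section 5 interprets them. Complete proofs are in the appendix.

**Notations.** Logarithms are natural, $L=\log n$, and $d$ is the head dimension. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{rank}_\varepsilon(\mathbf A)=\#\{j:\sigma_j(\mathbf A)>\varepsilon\}$, always with $0<\varepsilon\le1/2$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

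## 2 Related Work

Bhojanapalli et al. (2020) show that a small head limits which attention matrices can be represented. Nait Saada et al. (2024), Hayase et al. (2025) and Jerschow (2026) study spectra at initialization. The last two use our model, but with $d$ proportional to $n$ and logits of bounded variance. Yang (2026) works in fixed dimension, where he controls pooled attention outputs by counting keys of large norm. Sui et al. (2026) bound a row-wise $\ell^1$ approximation rank, sharply in the worst case at fixed dimension. To our knowledge, the rank exponent for $d\asymp\log n$ and its maximum over temperatures have not been determined before.

Several of our tools are borrowed. The dependence of a point's popularity on its norm is familiar from hubness (Radovanović et al., 2010). The softmax denominator is the partition function of the random energy model (Derrida, 1981), which Lucibello and Mézard (2024) use for exponentially many patterns. Chen et al. (2021) split attention into sparse and low-rank parts, and Alman and Song (2023) use polynomial approximation in logarithmic dimension. Spherical harmonics are standard for kernel matrices with polynomially many samples (Cheng and Singer, 2013; Lu and Yau, 2022). Here the sample size is exponential in $d$, so the relevant degrees are proportional to $d$, and rare entries can dominate moments.

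## 3 When Temperature Cannot Help

**Formulations.** Let $\mathbf X\mathbf X^\top=\mathbf I_n$, and let $\mathbf W_q,\mathbf W_k$ have $d$ columns and independent $\mathcal N(0,1)$ entries. The rows $\mathbf q_i,\mathbf k_j$ of $\mathbf Q=\mathbf X\mathbf W_q$ and $\mathbf K=\mathbf X\mathbf W_k$ are then independent standard Gaussian vectors in $\mathbb R^d$. With row-wise operations, put
$$\mathbf A_T=\operatorname{softmax}(\mathbf Q\mathbf K^\top/T),\qquad \mathbf A_0=\operatorname{hardmax}(\mathbf Q\mathbf K^\top),$$
$$R_\varepsilon=\mathbb E\sup_{T>0}\operatorname{rank}_\varepsilon(\mathbf A_T),\qquad R_0=\mathbb E\operatorname{rank}(\mathbf A_0).$$
The temperature may therefore be chosen after seeing the weights. The matrix $\mathbf A_0^\top\mathbf A_0$ is diagonal with integer entries. Hence the rank of $\mathbf A_0$ is its number of nonzero columns, and letting $T\to0$ gives $R_\varepsilon\ge R_0$.

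Define
$$I(r)=\frac{r-1-\log r}{2},\qquad r_h(t)=\frac{t}{1-e^{-t}},\qquad t_n=\frac{2L-\log L}{d}.$$
Let $t_c=1.2564\ldots$ be the positive root of $e^t=1+2t$, and set $\alpha_c=2/t_c$.

**Theorem 1.** *Fix $\delta>0$. In (a) and (b), $n$ is large and the constants depend only on $\delta$.*

*(a) For all $d\ge\delta L$,*
$$R_0\asymp\frac{n\exp\{-d\,I(r_h(t_n))\}}{1+L/\sqrt d}.$$

*(b) For all $d\ge(\alpha_c+\delta)L$, we have $R_0\le R_\varepsilon\le C\varepsilon^{-2}R_0$.*

*(c) For fixed $\varepsilon$ and any sequence $d=d(n)$, we have $R_\varepsilon=o(n)$ if and only if $d=o(L^2)$.*

*Proof sketch.*

1. Remove the keys with $\|\mathbf k_j\|^2>dr_h$, at a cost of one unit of rank each.
2. At every temperature, the $m$-th largest weight in a row is at most $1/m$. The probability that its key was not removed is at most $m^{p-1}$ times a common factor, where $p=(e^{t_n}-1)/t_n$.
3. The remaining squared Frobenius norm is therefore controlled by $\sum_m m^{p-3}$, which converges exactly when $t_n<t_c$.
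4. Conversely, a removed key wins its best-aligned query with probability bounded below.

**Remark 1.** The upper bound in (b) covers every row-stochastic matrix whose rows are ordered like the scores. It applies to top-$k$ attention, to sparsemax, and to a separate temperature for each query.

## 4 Exact Exponents for Logarithmic Heads

**Formulations.** Let $n\to\infty$ with
$$2L/d\to t\in(0,\infty),\qquad d^{-1}\log(1/\varepsilon)\to\kappa\in[0,\infty).\tag{1}$$
A fixed tolerance has $\kappa=0$. Write $r_h=r_h(t)$ and
$$\gamma(r)=t/2-I(r).$$
This function is positive and strictly decreasing on $[1,r_h]$. About $e^{d\gamma(r)}$ keys have squared norm above $dr$.

For $\lambda,z,b>0$, abbreviate $\mu=\lambda+\frac12$ and $w=\sqrt{\mu^2+z^2}$, and define
$$H(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda,\qquad \Lambda(z,\lambda)=w-\tfrac12+\lambda\log z-\mu\log(\mu+w),$$
$$\psi(b)=\begin{cases}(t+b^2)/2,&b\le\sqrt t,\\ b\sqrt t,&b\ge\sqrt t,\end{cases}\qquad F(r,b,\lambda)=\frac t4+\frac{H(\lambda)}2+\Lambda(b\sqrt r,\lambda)-\psi(b).$$
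On the exponential scale, $H$ counts the spherical harmonics of degree $\lambda d$, and $\Lambda$ gives the eigenvalue of the exponential kernel on them. The function $\psi$ gives the softmax denominator at $T=1/b$.

With $\lambda_r=(\sqrt{2r}-1)/2$, define on $[1,r_h]$
$$S(r)=\begin{cases}\frac12\big(r(1-e^{-t})-t\big),&\text{(I)}\quad r\ge e^t/2,\\[2pt] \frac14\big(2r-1-\log(2r)-t\big),&\text{(II)}\quad r<e^t/2,\ \ \gamma(r)\le H(\lambda_r),\\[2pt] \max_{b>0}F\big(r,b,H^{-1}(\gamma(r))\big),&\text{(III)}\quad\gamma(r)>H(\lambda_r).\end{cases}$$
Lemma 2 shows that these cases partition $[1,r_h]$, that $S$ is continuous and strictly increasing, and that $S(r_h)\ge0$. The maximizer in (III) comes from the piecewise quadratic equation (5).

**Theorem 2.** *Under (1), let $r_*=\min\{r\in[1,r_h]:S(r)\ge-\kappa\}$. Then*
$$\frac{\log R_\varepsilon}{\log n}\to1-\frac{2I(r_*)}t,\qquad \frac{\log R_0}{\log n}\to1-\frac{2I(r_h)}t.$$

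*Proof sketch.*

1. The best rank is, in exponent, the number of keys outside a critical radius. The quantity $e^{dS(r)}$ is the largest singular value scale at which the keys of squared norm $dr$ can be told apart.
2. In (I), the largest entry of each column sets this scale. In (II), many entries contribute, and the column norm sets it. In (III), the columns overlap heavily, and only harmonics of high degree separate them.
3. The upper bound in (III) removes the long keys and the low degrees, then estimates the remainder in Frobenius norm.
4. The lower bounds multiply a submatrix of $\mathbf A_T$ by a test matrix, chosen so that the product is close to the identity.

**Corollary 3.** *Fix $\varepsilon$ and let $d\sim\alpha\log n$. Write $R_0=n^{e_0(\alpha)+o(1)}$ and $R_\varepsilon=n^{e_*(\alpha)+o(1)}$. Then $e_*(\alpha)=e_0(\alpha)$ for $\alpha\ge\alpha_c$, and $e_*(\alpha)>e_0(\alpha)$ for $\alpha<\alpha_c$. Moreover,*
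$$\lim_{\alpha\to0}e_*(\alpha)/e_0(\alpha)=3.$$

## 5 Discussions

Table 1 evaluates the formulas at fixed tolerance.

| $d/\log n$ | 4 | 2 | 1 | 2/3 | 1/5 |
|---|---|---|---|---|---|
| Hardmax exponent $e_0$ | 0.94 | 0.88 | 0.76 | 0.66 | 0.33 |
| Best-temperature exponent $e_*$ | 0.94 | 0.88 | 0.78 | 0.73 | 0.50 |
| Case containing $r_*$ | I | I | II | II | III |

*Table 1: Rank exponents from Theorem 2.*

**Why $\log^2n$ appears.** For $d\gg L$, the exponent in Theorem 1(a) is $-(1+o(1))L^2/(4d)$. Intuitively, key norms fluctuate by a relative amount $d^{-1/2}$, and this changes a key's chance of winning a row by a factor $e^{\Theta(L/\sqrt d)}$. Preserving inner products to constant accuracy, as the Johnson–Lindenstrauss lemma does at $d\asymp L$, does not control this factor.

**The role of the tolerance.** By Theorem 2, $R_\varepsilon=n^{1-o(1)}$ exactly when $\kappa\ge-S(1)$. For $t\le\log2$, this reads $\kappa\ge(t-1+e^{-t})/2$. The experiment of Anonymous has $n=100$, $d\ge8$ and $\varepsilon=10^{-8}$, whereas $e^{dS(1)}>0.1$ at those sizes. This finite-size comparison is only heuristic, but it is consistent with the full ranks observed there. For $d\asymp\log n$, keeping such ranks as $n$ grows requires a polynomially shrinking tolerance.

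## 6 Conclusion

At fixed tolerance, tuning the temperature gains a power of $n$ in rank only below $d=\alpha_c\log n$, and it never removes the $\log^2n$ requirement for linear rank. These results concern unmasked attention at initialization with orthonormal inputs. Correlated tokens and trained weights are not covered.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- Anonymous. On the efficiency of Transformers: The effect of attention rank. Manuscript under review.
- S. Bhojanapalli, C. Yun, A. S. Rawat, S. Reddi, and S. Kumar. Low-rank bottleneck in multi-head attention models. *ICML*, 2020.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, and C. Ré. Scatterbrain: Unifying sparse and low-rank attention. *NeurIPS*, 2021.
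- X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2013.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 1981.
- T. Hayase, B. Collins, and R. Karakida. Gaussian equivalence for self-attention. arXiv:2510.06685, 2025.
- A. Jerschow. Bulk-edge sticking beyond the Perron mode in Gaussian softmax attention. arXiv:2609.23949, 2026.
- Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308, 2022.
- C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters*, 2024.
- T. Nait Saada, A. Naderi, and J. Tanner. Mind the gap: A spectral analysis of rank collapse and signal propagation in attention layers. arXiv:2410.07799, 2024.
- NIST. *Digital Library of Mathematical Functions* (DLMF).
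- M. Radovanović, A. Nanopoulos, and M. Ivanović. Hubs in space. *JMLR*, 2010.
- Y. Sui, J. Zhang, and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- N. Yang. Gaussian self-attention at long contexts. arXiv:2611.40895, 2026.

## A Appendix

Write $\mathbf u_i=\mathbf q_i/\|\mathbf q_i\|$, $\mathbf v_j=\mathbf k_j/\|\mathbf k_j\|$, $x_{ij}=\mathbf u_i^\top\mathbf v_j$, $\rho_j=\|\mathbf k_j\|/\sqrt d$ and $b_i=\|\mathbf q_i\|/(T\sqrt d)$. Then
$$(\mathbf A_T)_{ij}=e^{db_i\rho_jx_{ij}}/Z_i(b_i),\qquad Z_i(b)=\sum_je^{db\rho_jx_{ij}}.$$
Directions are uniform and independent of norms. The density of $x_{ij}$ is $\asymp\sqrt d\,(1-x^2)^{(d-3)/2}$, and that of $\rho_j^2$ is $\asymp\sqrt d\,e^{-dI(r)}/r$. In particular, for bounded $r\ge1$,
$$\mathbb P(\chi_d^2>dr)\asymp\frac{e^{-dI(r)}}{1+(r-1)\sqrt d}.\tag{2}$$

The first lemma handles all temperatures at once.

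**Lemma 1.** *For $r\ge1$ and $1\le p\le p_0$, put*
$$U=\frac{n\exp\{\frac d2[(p-1)(r-t_n)-\log p]\}}{1+(p-1)\sqrt d}.$$
*Then $R_0\le n\mathbb P(\chi^2_d>dr)+CU$, with $C=C(p_0)$. If $p\le2$, then also*
$$R_\varepsilon\le n\mathbb P(\chi^2_d>dr)+C\varepsilon^{-p}\min\{L,(2-p)^{-1}\}\,U.$$

*Proof.* Zeroing a column or an entry changes $\operatorname{rank}_\varepsilon$ by at most one, and $\operatorname{rank}_\varepsilon(\mathbf B)\le\|\mathbf B\|_F^2/\varepsilon^2$. Hence
$$\operatorname{rank}_\varepsilon(\mathbf A)\le\#\{j:\rho_j^2>r\}+\sum_i\sum_{j:\rho_j^2\le r}\min\{1,A_{ij}^2/\varepsilon^2\}.$$
Fix a row, and let $Y_m$ be the $m$-th largest of the $n$ independent standard normals $\mathbf u_i^\top\mathbf k_j$. The corresponding key has weight at most $1/m$. Its squared norm is $Y_m^2+\chi^2_{d-1}$, with independent summands. With $\pi_m=\mathbb P(Y_m^2+\chi^2_{d-1}\le dr)$, we get
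$$R_\varepsilon\le n\mathbb P(\chi_d^2>dr)+n\sum_{m\le n}\min\{1,(m\varepsilon)^{-2}\}\pi_m.$$
For $R_0$, only $m=1$ is needed.

Let $V=\chi^2_{d-1}/p$. Exponential tilting gives, for all real $y$,
$$\mathbb P(\chi^2_{d-1}\le y)=p^{-(d-1)/2}\,\mathbb E\big[e^{(p-1)V/2};V\le y\big]\le\frac{Cp^{-d/2}e^{(p-1)y/2}}{1+(p-1)\sqrt d}.$$
Here we used that $V$ has density at most $C/\sqrt d$ when $d\ge3$. For smaller $d$ the denominator is bounded.

Let $\tau$ be the standard normal tail function. Mills' bound gives $e^{-y^2/2}\le C\sqrt L\,\tau(y)+1/n$ for every $y$. Since $\tau(Y_m)$ has law $\mathrm{Beta}(m,n+1-m)$,
$$\mathbb Ee^{-(p-1)Y_m^2/2}\le C(m\sqrt L/n)^{p-1}=Cm^{p-1}e^{-(p-1)dt_n/2}.$$
Thus $n\pi_m\le Cm^{p-1}U$. Summing separately over $m\le1/\varepsilon$ and $m>1/\varepsilon$ finishes the proof. □

Next we collect the properties of $S$.

**Lemma 2.**

*(a) We have $H(\lambda)\ge\log(2\lambda+1)$. Case (III) is a possibly empty initial interval, and $r<t$ on its closure. The three cases partition $[1,r_h]$.*

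*(b) In cases (I) and (II), $S(r)=\min_{1\le p\le2}\{(t/2+I(pr))/p-t/2\}$.*

*(c) For fixed $z$, the function $H+2\Lambda(z,\cdot)$ is concave, and its derivative has the sign of $w-2\mu^2$. In case (II), the choice $b=\sqrt{r-1/2}$, $\lambda=\lambda_r$ gives $w=2\mu^2$ and $F=S(r)$.*

*(d) For $0<r<t$ and $\lambda>0$, the maximum $\Phi(r,\lambda)=\max_bF(r,b,\lambda)$ is attained at a unique $b$. Both $\Phi$ and $2\Phi-I(r)$ increase strictly in $r$. If $(2\lambda+1)^2>2r$, then $w<2\mu^2$ at the maximizer and $\partial_\lambda\Phi<0$.*

*(e) The function $S$ is continuous and strictly increasing. Moreover, $S(r_h)=0$ for $t\le t_c$, and $S(r_h)>0$ for $t>t_c$.*

*Proof.* (a) The function $H(\lambda)-\log(2\lambda+1)$ vanishes at zero and has derivative $2\operatorname{artanh}(1/(2\mu))-1/\mu>0$. Case (III) is an initial interval because $\gamma$ decreases and $H(\lambda_r)$ increases. On its closure, the monotonicity just proved gives
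$$t-r=2\gamma(r)-1-\log r\ge2H(\lambda_r)-1-\log r\ge2H\big(\tfrac{\sqrt2-1}2\big)-1>0.1.$$
So $2r<2t<e^t$ there, which excludes (I).

(b) The derivative in $p$ is $(\log(pr)-t)/(2p^2)$. Since $r\le r_h<e^t$, the minimum is at $p=\min\{2,e^t/r\}$. Substitution gives the two formulas.

(c) Differentiation gives
$$z\partial_z\Lambda=w-\tfrac12,\qquad 2\partial_\lambda\Lambda=-2\operatorname{arsinh}\frac\mu z=-\log\frac{w+\mu}{w-\mu},\qquad H'=\log\frac{2\mu^2+\mu}{2\mu^2-\mu}.\tag{3}$$
This proves the first assertion. For the stated choice, $w=r=2\mu^2$. Hence $z^2=4\mu^2\lambda(\lambda+1)$ and $\mu+w=2\mu(\lambda+1)$, so that
$$H+2\Lambda=2r-1-\tfrac12\log(2r).\tag{4}$$
In case (II), $b^2<r(1-e^{-t})\le t$. Thus $\psi(b)=(t+b^2)/2$, and (4) gives $F=S(r)$.

(d) Since $r<t$, we have $F\to-\infty$ as $b\to0$ or $b\to\infty$. By (3), a critical point satisfies $\xi:=w-\frac12=b\min\{b,\sqrt t\}$. Substituting into $\mu^2=w^2-rb^2$ yields
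$$\lambda(\lambda+1)=\xi\big[\xi+1-r\max\{1,\xi/t\}\big].\tag{5}$$
The bracket is strictly increasing in $\xi$ and must be positive. So the solution is unique and satisfies $\xi>\max\{0,r-1\}$. The envelope theorem gives $2\partial_r\Phi=\xi/r>\max\{0,I'(r)\}$.

Now suppose $\mu^2>r/2$. If $\xi\le t$, then $\mu^2-r/2=w(w-r)$, so $2\mu^2-w=(2w-1)(w-r)>0$. If $\xi>t$, then $\mu^2>w^2-\xi^2=\xi+\frac14$, and again $2\mu^2>w$. Part (c) and the envelope theorem give $\partial_\lambda\Phi<0$.

(e) Monotonicity is clear in (I) and (II), and follows from (d) in (III). Part (b) gives continuity between (I) and (II). At the boundary of (III), the choice in (c) is the critical point in (d), so those formulas also agree.

If $t\le t_c$, then $r_h\ge e^t/2$ and $S(r_h)=0$. If $t>t_c$, then $t<r_h<e^t/2$, so $r_h$ is in (II). At $r=r_h$, the function in (b) has its strict global minimum, zero, at $p=e^t/r_h>2$. Hence $S(r_h)>0$. □

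The next lemma contains the standard random energy estimates.

**Lemma 3.** *Assume (1) and fix $\eta>0$.*

*(a) With probability $1-o(1/n)$, we have $Z_i(b)\ge e^{d(\psi(b)-\eta(1+b))}$ for all $i$ and all $b>0$.*

*(b) For fixed $b$ and large $d$, we have $\mathbb P(Z_i(b)>e^{d(\psi(b)+\eta)})\le e^{-cd}$.*

*Proof.* Note that $\psi(b)=\max_{0\le y\le\sqrt t}\{by+(t-y^2)/2\}$. For each $y\in\eta\mathbb Z\cap[0,\sqrt t)$, the number of $j$ with $\rho_jx_{ij}\ge y$ is binomial with mean $e^{d((t-y^2)/2+o(1))}$. It exceeds half its mean except with doubly exponentially small probability. A union bound, with the optimal $y$ rounded down to this grid, proves (a).

For $b\le\sqrt t$, part (b) follows from $\mathbb EZ_i(b)=ne^{db^2/2}$. For larger $b$, use $Z_i(b)\le Z_i(\sqrt t)^{b/\sqrt t}$. □

**Spherical harmonics.** Norms and inner products of functions on $[-1,1]$ refer to the law of $x_{ij}$. Let $D_\ell$ be the dimension of the harmonics of degree $\ell$, and let $P_\ell$ be the Gegenbauer polynomial with $P_\ell(1)=1$. We use the following classical facts.

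- The $P_\ell$ are orthogonal, $\|P_\ell\|^2=1/D_\ell$, and the matrix $(P_\ell(x_{ij}))$ has rank at most $D_\ell$.
- Write $f=\sum_\ell\hat f_\ell D_\ell P_\ell$. Then $\mathbb E_{\mathbf u}f(\mathbf u^\top\mathbf v)g(\mathbf u^\top\mathbf v')=(f*g)(\mathbf v^\top\mathbf v')$, where $f*g$ has coefficients $\hat f_\ell\hat g_\ell$.
- The coefficients of $e^{dzx}$ are given by the Bessel series
$$a_\ell(z)=\Gamma(d/2)\sum_{m\ge0}\frac{(dz/2)^{\ell+2m}}{m!\,\Gamma(\ell+m+d/2)}.$$

Stirling's formula and Debye's expansion (DLMF 10.41.3) give
$$D_\ell=e^{d(H(\ell/d)+o(1))},\qquad a_\ell(z)=e^{d(\Lambda(z,\ell/d)+o(1))},\tag{6}$$
uniformly for bounded $z>0$ and $\ell/d$ in compact subsets of $(0,\infty)$.

For bounded $z$ and any sufficiently large constant $J$, truncating the Taylor series of $e^{dzx}$ at degree $Jd$ causes an error $O(e^{-Jd})$. The resulting coefficients $\tilde a_\ell(z)$ are partial sums of the series above. They are polynomials in $z$ of degree at most $Jd$ with nonnegative coefficients, and they vanish for $\ell>Jd$. Given a cutoff $\ell_0\asymp d$, put
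$$h_z=\sum_{\ell\ge\ell_0}\tilde a_\ell(z)D_\ell P_\ell.$$
For bounded $b_i\rho_j$ we then have
$$e^{db_i\rho_jx_{ij}}=(\mathbf W_0)_{ij}+h_{b_i\rho_j}(x_{ij})+O(e^{-Jd}),\qquad\operatorname{rank}\mathbf W_0\le e^{d(H(\ell_0/d)+o(1))}.\tag{7}$$
Indeed, $\mathbf W_0$ is a combination of $O(d^2)$ matrices $(b_i^k\rho_j^kP_\ell(x_{ij}))$ with $\ell<\ell_0$.

The last lemma lets us remove the peaks of $P_\ell$ near $\pm1$.

**Lemma 4.** *Fix $\bar\lambda>0$ and $\bar x\in(0,1)$ with $(2\bar\lambda+1)^2(1-\bar x^2)<1$. For $\ell\le\bar\lambda d$ and large $d$, the function $g=P_\ell\mathbf 1_{[-\bar x,\bar x]}$ satisfies*
$$\|g\|_\infty^2\le Cd(1-\bar x^2)^{-d/2}\|P_\ell\|^2,\qquad\|g-P_\ell\|\le e^{-cd}\|P_\ell\|.$$

*Proof.* Put $\nu=d/2-1$ and $y(\theta)=(\sin\theta)^\nu P_\ell(\cos\theta)$ on $[0,\pi]$. Then $y^2$ is a trigonometric polynomial of degree $O(d)$. Bounding each Fourier coefficient by its mean absolute value gives $\sup y^2\le Cd\|P_\ell\|^2$. This proves the first bound.

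Gegenbauer's equation reads
$$y''=\big[\nu(\nu-1)/\sin^2\theta-(\ell+\nu)^2\big]y.$$
Choose $\theta_1\in(\arccos\bar x,\pi/2)$ with $(2\bar\lambda+1)\sin\theta_1<1$. On $(0,\theta_1]$ the bracket is at least $(cd)^2$. Since $y(0)=0$, the maximum principle gives $|y(\theta)|\le|y(\theta_1)|e^{-cd(\theta_1-\theta)}$ there. Integrating over $\theta<\arccos\bar x$, and using symmetry near $\pi$, proves the second bound. □

We can now prove the main results.

### Proof of Theorem 1

Suppose $d\ge\delta L$. Take $r=r_h(t_n)$ and $p=(e^{t_n}-1)/t_n$. Then
$$r-t_n=1/p,\qquad I(1/p)=I(r),\qquad r-1\asymp p-1\asymp L/d.$$
Thus both $U$ and $n\mathbb P(\chi_d^2>dr)$ have the order stated in (a). Lemma 1 gives the upper bound in (a).

For the lower bound, let $i$ maximize $x_{i1}$, and set $Y=\max_{j\ge2}\mathbf u_i^\top\mathbf k_j$. The variables $\|\mathbf k_1\|$, $x_{i1}$ and $Y$ are independent, and $Y$ is the maximum of $n-1$ standard normals. Column 1 of $\mathbf A_0$ is nonzero if $\|\mathbf k_1\|x_{i1}>Y$.

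Since $\tau(\sqrt{dt_n})\le1/n$, we have $\mathbb P(Y\le\sqrt{dt_n})\ge c$. For $\sqrt{2/d}\le x<1$, a spherical cap of cosine $x$ has measure at least $(1-x^2)^{(d-1)/2}/(6x\sqrt d)$ (Brieden et al., 2001). At $x^2=1-e^{-t_n}$ we have $dx^2\asymp L$, so this measure is at least $c/n$. Hence $\mathbb P(x_{i1}\ge x)\ge c$. As $t_n/x^2=r$, it follows that
$$R_0\ge cn\mathbb P(\chi_d^2>dr).$$
This proves (a). Under the hypothesis of (b), $p\le2-c$, so Lemma 1 and (a) give (b).

For $d\ge2L$, part (c) follows from (a), (b) and $dI(r_h(t_n))\asymp L^2/d$. For $d<2L$, apply Lemma 1 with $r=1+L/d$ and $p=3/2$. The Chernoff bound gives $\mathbb P(\chi^2_d>dr)\le e^{-dI(r)}\le n^{-c}$, and $U\le n^{7/8}$ for large $n$. So $R_\varepsilon=o(n)$ in this range. □

### Proof of Theorem 2

The limit for $R_0$ follows from Theorem 1(a). It remains to show that $d^{-1}\log R_\varepsilon\to\gamma(r_*)$.

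**Upper bound.** If $r_*=1$, use $R_\varepsilon\le n$. Otherwise set $r=r_*$, so that $S(r)=-\kappa$.

In cases (I) and (II), apply Lemma 1 with the minimizing $p$ of Lemma 2(b). The first term has exponent $\gamma(r)$. The second has exponent
$$\tfrac t2+p\kappa+\tfrac12[(p-1)(r-t)-\log p]=\gamma(r)+p(\kappa+S(r))=\gamma(r).$$

In case (III), let $\lambda=H^{-1}(\gamma(r))$ and $\ell_0=\lceil\lambda d\rceil$. Work on the event in Lemma 3(a), whose complement contributes $o(1)$ to $R_\varepsilon$. Remove the columns with $\rho_j^2>r$. Their expected number is $e^{d(\gamma(r)+o(1))}$.

We have $r<t$ and $\psi(b)\ge b\sqrt t$. So there is a constant $\bar b$, valid for all small $\eta$, such that all remaining entries in rows with $b_i>\bar b$ are at most $\varepsilon/(2n)$. In the other rows use (7), with $J$ so large that the normalized Taylor errors are also at most $\varepsilon/(2n)$. Together these small terms have operator norm at most $\varepsilon/2$. The normalized matrix $\mathbf W_0$ has rank at most $e^{d(\gamma(r)+o(1))}$.

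What remains is $E_{ij}=h_{b_i\rho_j}(x_{ij})/Z_i(b_i)$, which contributes at most $4\|\mathbf E\|_F^2/\varepsilon^2$ to the numerical rank. By Cauchy–Schwarz and (6),
$$E_{ij}^2\le\sum_{\ell_0\le\ell\le Jd}D_\ell P_\ell(x_{ij})^2\exp\big\{d\big[2\Phi(\rho_j^2,\ell/d)-t/2+O(\eta)+o(1)\big]\big\}.$$
The right side does not depend on $T$. By Lemma 2(d), we may replace $\ell/d$ by $\lambda$, and $\rho_j^2$ by $\max\{1,\rho_j^2\}$.

Now take expectations. We have $\mathbb ED_\ell P_\ell(x_{ij})^2=1$, and $x_{ij}$ is independent of $\rho_j$. Also, $2\Phi(s,\lambda)-I(s)$ is largest on $[1,r]$ at $s=r$. Summing over the $n^2$ entries gives at most
$$\exp\{d[\gamma(r)+2S(r)+O(\eta)+o(1)]\}.$$
Since $S(r)=-\kappa$, dividing by $\varepsilon^2$ and letting $\eta\to0$ proves the upper bound.

**Lower bound.** If $r_*=r_h$, use $R_\varepsilon\ge R_0$. Otherwise fix $r\in(r_*,r_h)$ and put $x_0=\sqrt{1-e^{-t}}$. Then
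$$r>1,\qquad S(r)>-\kappa,\qquad rx_0^2<t.$$
Choose $\eta>0$ small, and then $\delta>0$ much smaller. Below, the constants $c$ and those in $O(\delta)$ may depend on $\eta$ but not on $\delta$. Those in $O(\eta)$ depend only on $r$ and $t$. We write $X\approx Y$ for $X/Y=e^{O(\delta)d}$.

*Step 1: a submatrix with almost constant norms.* Set
$$M=\lfloor e^{d(t/2-\eta)}\rfloor,\qquad N=\lfloor e^{d(\gamma(r)-\eta)}\rfloor,$$
so that $N/M\le e^{-cd}$. With probability tending to one, there are $M$ queries and $N$ keys for which $\|\mathbf q_i\|/\sqrt d$ and $\rho_j/\sqrt r$ lie in $[1,1+e^{-\eta d/2}]$. Condition on all norms and select such queries and keys. Their directions remain independent and uniform.

We take $T=1/b$, where $b$ is a constant chosen below, independently of $\delta$. Let $z=b\sqrt r$, and let $\mathbf W=(e^{db_i\rho_jx_{ij}})$ be the selected $M\times N$ matrix. We will construct functions $f,g$ with the following properties, where $\omega=\langle f,g\rangle$ and $\mathbf B=(f(x_{ij}))$.

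- **(C1)** The function $g$ vanishes on $(x_0,1]$, and $\omega\approx\|f\|\|g\|$.
- **(C2)** $\|fg\|^2=o(M\omega^2)$ and $N\|f*g\|^2=o(\omega^2)$.
- **(C3)** $\mathbf W=\mathbf B+\mathbf W_0+\mathbf W_1$, where $\mathbb E\operatorname{rank}\mathbf W_0=o(N)$ and $\mathbb E\|\mathbf W_1\|_F^2\le e^{-cd}MN\|f\|^2$.
- **(C4)** $\sqrt M\|f\|\ge\exp\{d[S(r)+\psi(b)-O(\eta)-O(\delta)]\}$.

*Step 2: construction in case (I).* Take $b=x_0\sqrt r$. Define $x_\pm\in(0,x_0)$ by $1-x_\pm^2=e^{-(t-2\eta\pm2\delta)}$, and set
$$f(x)=e^{dzx}\mathbf 1\{x\le x_+\},\qquad g(x)=\mathbf 1\{x_-\le x\le x_-+1/d\}.$$
Because $2r\ge e^t$, the function $2zx+\frac12\log(1-x^2)$ increases up to $x_0$. Hence
$$\|f\|^2\approx e^{2dzx_+}/M,\qquad M\|g\|^2=e^{\delta d+o(d)},\qquad\omega\approx e^{dzx_+}/M.$$
This gives (C1). It also gives (C4), since $zx_0-\psi(b)=S(r)$.

The function $f$ varies by a bounded factor on the support of $g$, so $\|fg\|^2\le C\omega^2/\|g\|^2$. Also $\|f*g\|\le\|f\|\,\mathbb E|g|=\|f\|\|g\|^2$. Together with $N/M\le e^{-cd}$, these bounds give (C2).

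For (C3), let $\mathbf W_0$ consist of the entries with $x_{ij}>x_+$. Their expected number is $Ne^{-\delta d+o(d)}$. Every other entry equals $B_{ij}(1+O(de^{-\eta d/2}))$.

*Step 3: construction in cases (II) and (III).* Let $\lambda_-=H^{-1}(\gamma(r)-\eta)$. In (II), take $\lambda=\lambda_r$ and $b=\sqrt{r-1/2}$. In (III), take $\lambda=\lambda_-$, which exceeds $\lambda_r$ for small $\eta$, and let $b$ maximize $F(r,\cdot,\lambda)$. In both cases Lemma 2 shows that
$$F(r,b,\lambda)\ge S(r),\qquad(2\lambda+1)^2<e^{t-2\eta},$$
and that $\lambda$ maximizes $H+2\Lambda(z,\cdot)$ on $[\lambda_-,\infty)$.

Fix $\bar x>0$, independently of $\delta$, with $(2\lambda+1)^2<(1-\bar x^2)^{-1}<e^{t-2\eta}$. Take $J$ large and set
$$\ell_0=\lfloor(\lambda_--\delta)d\rfloor,\qquad\ell_1=\lceil(\lambda+\delta)d\rceil,\qquad f=h_z,\qquad g=P_{\ell_1}\mathbf 1_{[-\bar x,\bar x]}.$$
By (6) and the maximizing property of $\lambda$,
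$$\|f\|^2\approx D_{\ell_1}\tilde a_{\ell_1}(z)^2\approx e^{d(H(\lambda)+2\Lambda(z,\lambda))}.$$
This gives (C4). By Lemma 4, $\omega=(1+o(1))\tilde a_{\ell_1}(z)$, which gives (C1). The same lemma gives
$$\|fg\|^2/(M\omega^2)\le e^{O(\delta)d}(1-\bar x^2)^{-d/2}/M\to0.$$
Since $\max_\ell|\hat f_\ell|\le\|f\|/\sqrt{D_{\ell_0}}$, we also have
$$\|f*g\|\le\frac{\tilde a_{\ell_1}(z)}{\sqrt{D_{\ell_1}}}+e^{-cd}\frac{\|P_{\ell_1}\|\|f\|}{\sqrt{D_{\ell_0}}}.$$
As $N=o(D_{\ell_1})$ and $N\approx D_{\ell_0}$, (C2) follows.

Finally, (C3) follows from (7). The rank is $o(N)$ because $H(\lambda_--\delta)<\gamma(r)-\eta$. The error bound holds because nonnegativity of the coefficients of $\tilde a_\ell$ gives
$$\|h_{z'}-h_z\|\le\big((z'/z)^{Jd}-1\big)\|h_z\|\qquad(z'\ge z).$$

*Step 4: rows with a large denominator.* Call row $i$ bad if $Z_i(b)>2e^{d(\psi(b)+\eta)}$. For a good selected row,
$$Z_i(b_i)\le Z_i(b)^{b_i/b}\le3e^{d(\psi(b)+\eta)}.\tag{8}$$
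By Lemma 3(b) and Markov's inequality, we may assume the norms are such that $Z_i(b)>e^{d(\psi(b)+\eta)}$ has conditional probability at most $e^{-cd}$. This conditional probability is the same for all $i$.

If $j$ is selected and $g(x_{ij})\ne0$, the $j$-th term of $Z_i(b)$ is at most $e^{db\sqrt t}\le e^{d\psi(b)}$. By rotation invariance, the sum of the other terms is independent of $x_{ij}$. Let $\mathbf G=(g(x_{ij}))$, and let $\tilde{\mathbf G},\tilde{\mathbf W}$ be $\mathbf G,\mathbf W$ with the bad rows set to zero. It follows that
$$\mathbb E\|\mathbf G-\tilde{\mathbf G}\|_F^2\le e^{-cd}MN\|g\|^2.\tag{9}$$

*Step 5: an approximate left inverse.* Put $\boldsymbol\Delta=\mathbf G^\top\mathbf B/(M\omega)-\mathbf I_N$. Given the keys, each entry of $\mathbf G^\top\mathbf B/M$ is an average of $M$ independent terms. Its mean is $(f*g)(\mathbf v_j^\top\mathbf v_{j'})$, which equals $\omega$ on the diagonal. By (C1) and (C2),
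$$\mathbb E\|\boldsymbol\Delta\|_F^2\le\frac{N\|fg\|^2}{M\omega^2}+\frac{N^2}{\omega^2}\Big(\|f*g\|^2+\frac{\|f\|^2\|g\|^2}M\Big)=o(N).$$
Moreover,
$$\frac{\tilde{\mathbf G}^\top\tilde{\mathbf W}}{M\omega}=\mathbf I_N+\boldsymbol\Delta+\frac{(\tilde{\mathbf G}-\mathbf G)^\top\mathbf B+\tilde{\mathbf G}^\top\mathbf W_1}{M\omega}+\frac{\tilde{\mathbf G}^\top\mathbf W_0}{M\omega}.$$
The nuclear norm of a product is at most the product of the Frobenius norms. By (9), (C1) and (C3), the third term therefore has expected nuclear norm $o(N)$. The last term has expected rank $o(N)$. So, with probability tending to one, each of the three error terms has $o(N)$ singular values above $1/6$. The left side then has $N-o(N)$ singular values of size at least $1/2$.

Also with probability tending to one, $\|\tilde{\mathbf G}\|_F^2\le dMN\|g\|^2$, so $\sigma_{\lceil N/4\rceil}(\tilde{\mathbf G})\le2\sqrt{dM}\|g\|$. The inequality $\sigma_{i+j-1}(\mathbf C\mathbf D)\le\sigma_i(\mathbf C)\sigma_j(\mathbf D)$ now yields
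$$\sigma_{\lfloor N/2\rfloor}(\tilde{\mathbf W})\ge\frac{\sqrt M\,\omega}{4\sqrt d\,\|g\|}\approx\sqrt M\|f\|.$$
Passing to a submatrix cannot increase singular values. Hence (8) and (C4) give
$$\sigma_{\lfloor N/2\rfloor}(\mathbf A_T)\ge e^{d(S(r)-O(\eta)-O(\delta))}>\varepsilon.$$
Thus $\liminf d^{-1}\log R_\varepsilon\ge\gamma(r)-\eta$. Let $\eta\to0$ and then $r\downarrow r_*$. □

### Proof of Corollary 3

Here $t=2/\alpha$ and $\kappa=0$. By Lemma 2(e), $r_*=r_h$ exactly when $t\le t_c$, which proves the first assertion.

As $t\to\infty$, we have $\gamma(r_h)\sim\frac12\log t$. Fix $a>1$ and choose $r\in[1,r_h]$ with $\gamma(r)=a\log t$. Then $t-r\sim(2a-1)\log t$ and $\lambda=H^{-1}(\gamma(r))\asymp t^a$. In particular, $r$ lies in (III).

At $\xi=t$, the right side of (5) is $O(t\log t)=o(\lambda^2)$. So the solution has $\xi>t$ and satisfies
$$\lambda(\lambda+1)=\xi+\xi^2(t-r)/t.$$
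Hence $z\sim\xi=t^{a+1/2+o(1)}$ and $\psi(b)=\xi$. Substitution gives
$$S(r)=\frac t4+\frac{\gamma(r)-\log z}2-\mu\operatorname{arsinh}\frac\mu z=\frac t4-t^{a-1/2+o(1)}.$$
For large $t$ this is positive if $a<3/2$ and negative if $a>3/2$. Since $S$ is increasing, $\gamma(r_*)\sim\frac32\log t$. Therefore $e_*/e_0=\gamma(r_*)/\gamma(r_h)\to3$. □
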